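# Renoising changes the estimator: annealed MAP restoration at infinite resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed restoration methods feed a denoiser either with the current iterate or with a renoised copy of it. For smooth log-concave priors on $\mathbb R^d$, Lagier et al. (2026) proved that the two choices, GAMMA and Renoised-GAMMA, reach the same maximum a posteriori (MAP) estimate. Their theorems let the number of iterations grow at a fixed resolution. We ask what happens when the resolution grows first. For every log-concave prior on a Hilbert space, both algorithms have an infinite-resolution limit. We prove that GAMMA remains a MAP method. Its regularizer has a finite limit exactly where the Onsager–Machlup functional exists, and its iterates converge in norm to the MAP estimate whenever that estimate is unique and stable. Renoised-GAMMA loses this property. We construct priors, arbitrarily close to a Gaussian and satisfying the finite-dimensional assumptions at every resolution, for which GAMMA converges to the MAP estimate while Renoised-GAMMA converges to another point or is unbounded. This happens for every smooth convex data-fidelity and every admissible schedule.

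## 1 Introduction

Recovering an image $x$ from a noisy measurement of $\mathrm Ax$ requires prior information. A MAP estimate takes it from a density $p$ and minimizes $f-\tau\log p$, where $f$ measures the fit to the data and $\tau>0$ is the noise variance. Since $p$ is rarely available, Plug-and-Play and RED methods use a denoiser in its place (Venkatakrishnan et al., 2013; Romano et al., 2017). Recent methods lower the noise level of the denoiser along the iterations. Many of them also *renoise*, that is, they add fresh noise to the iterate before denoising it (Renaud et al., 2024; Martin et al., 2025).

Lagier et al. (2026) analysed both options, under the names GAMMA and Renoised-GAMMA. When $-\log p$ is convex on $\mathbb R^d$ with bounded third derivative, the two algorithms converge, under suitable schedules, to the same MAP estimate. Yet they produce very different images in the same paper's experiments. The theorems fix $d$, and the constants in their proofs grow with $d$, whereas the experiments run 2000 iterations on tens of thousands of unknowns. This suggests reversing the order of the limits:

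> If the resolution goes to infinity before the number of iterations, do the two algorithms still compute the same image, and is it the MAP estimate?

The question is meaningful although no density survives in the limit. The algorithms only use denoisers, and MAP estimates can be defined through the probabilities of small balls (Dashti et al., 2013).

We obtain three results.

- **Both algorithms have an infinite-resolution limit** for every log-concave prior (Proposition 1).
- **GAMMA remains a MAP method.** Its smoothed regularizer and the small-ball probabilities have the same finite limits (Theorem 2). Its iterates converge in norm to a MAP estimate whenever the MAP problem is well posed (Theorem 3). We assume no smoothness, product structure or Gaussian reference measure.
- **Renoised-GAMMA does not.** The limit of the finite-dimensional MAP estimates, the limit of GAMMA and the limit of Renoised-GAMMA can be three different points (Theorem 4). Either algorithm can also be unbounded while the other converges (Theorem 6).

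## 2 GAMMA at infinite resolution

### 2.1 Problem & Background

Let $H=\ell^2$, with coordinates $x(1),x(2),\dots$ and canonical basis $(e_j)$. Let $P_d$ be the projection on the first $d$ coordinates and $H_d=P_dH$, with $P_\infty=\mathrm{Id}$. We write $B(z,r)$ for the open ball.

The prior is a probability measure $\mu$ on $H$, and $X\sim\mu$. The posterior is $\nu\propto e^{-f/\tau}\mu$. Put $M(r)=\sup_z\nu(B(z,r))$. Following Dashti et al. (2013), a point $a$ is a **MAP estimate** if
$$\nu(B(a,r))/M(r)\longrightarrow1\qquad(r\to0).$$
We denote by $S$ the set of MAP estimates. A sequence $(z_n)$ is **maximizing** if $\nu(B(z_n,r_n))/M(r_n)\to1$ for some radii $r_n\to0$.

The role of $-\log p$ is played by the **Onsager–Machlup functional** $I$. Where it exists, it is defined up to a constant by $\mu(B(z,r))/\mu(B(a,r))\to e^{I(a)-I(z)}$.

### 2.2 Method formulation

Fix an initialization $x_0\in H$ and a reference point $u\in H$. A schedule is **admissible** if
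$$\sigma_k\downarrow0,\qquad \sum_k\sigma_k^2=\infty,\qquad 0\le\lambda_k\to0,\qquad \alpha_k=\frac{\sigma_k^2}{\sigma_k^2+\tau}.$$
This includes the schedules in the convergence theorems of Lagier et al.

Let $f_k=f+\frac{\lambda_k}2\|\cdot-u\|^2$ and $\mathrm{MMSE}^d_\sigma(z)=\mathbb E[P_dX\mid P_dX+\sigma\varepsilon=z]$, where $\varepsilon$ is standard Gaussian on $H_d$. At resolution $d<\infty$, both algorithms start from $P_dx_0$.

> **GAMMA:** $\quad x^d_{k+1}=\alpha_k\big(x^d_k-P_d\nabla f_k(x^d_k)\big)+(1-\alpha_k)\,\mathrm{MMSE}^d_{\sigma_k}(x^d_k)$
>
> **Renoised-GAMMA:** $\quad\tilde x^d_{k+1}=\alpha_k\big(\tilde x^d_k-P_d\nabla f_k(\tilde x^d_k)\big)+(1-\alpha_k)\,\mathbb E\,\mathrm{MMSE}^d_{\sigma_k}(\tilde x^d_k+\sigma_k\varepsilon)$

By Tweedie's formula, these are gradient steps of size $\alpha_k$ on $H_d$, for $f_k+\tau V^d_{\sigma_k}$ and $f_k+\tau R^d_{\sigma_k}$ respectively, where
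$$V^d_\sigma(z)=-\log\mathbb E\,e^{-\|P_d(X-z)\|^2/2\sigma^2},\qquad R^d_\sigma(z)=\mathbb E\,V^d_\sigma(z+\sigma\varepsilon)-\frac d2 .$$
The additive constants are chosen so that both functions have a limit.

**Proposition 1 (Infinite-resolution limit).** *Under H1 and H2 below, $V^d_\sigma$ and $R^d_\sigma$ increase with $d$ to convex, $\sigma^{-2}$-smooth functions $V_\sigma$ and $R_\sigma$ on $H$. For each $k$, the iterates $x_k^d$ and $\tilde x_k^d$ converge in norm to points $x_k$ and $\tilde x_k$ that satisfy*
$$x_{k+1}=x_k-\alpha_k\nabla(f_k+\tau V_{\sigma_k})(x_k),\qquad \tilde x_{k+1}=\tilde x_k-\alpha_k\nabla(f_k+\tau R_{\sigma_k})(\tilde x_k).$$

The proof is in Appendix A.1. We treat these limits as the case $d=\infty$.

Differentiating $s\mapsto\mathbb E V^d_\sigma(z+\sqrt s\,\sigma\varepsilon)$ shows what renoising changes:
$$R^d_\sigma(z)-V^d_\sigma(z)=-\frac12\int_0^1\mathbb E\,\operatorname{div}\mathrm{MMSE}^d_\sigma(z+\sqrt s\,\sigma\varepsilon)\,ds .$$
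Thus renoising favours points near which the denoiser has many degrees of freedom. For a smooth prior at fixed $d$, the divergence tends to the constant $d$ as $\sigma\to0$, and this preference disappears. At infinite resolution, the divergence need not saturate.

## 3 Related works

**Annealed denoisers.** Pesme et al. (2025) introduced the smoothed-objective analysis for MAP denoising, with an error bound containing $\sqrt d$. Lagier et al. (2026), the closest work, extended it to inverse problems and to renoising. Hurault (2026) treats nonconvex objectives when the noise level decreases to a positive floor. Park et al. (2026) reach the unsmoothed objective under an assumption ensuring locally uniform convergence of the smoothed gradients. All these results are finite-dimensional. Up to a constant, $R^d_\sigma$ is the regularizer of Renaud et al. (2024). Its reading as a Kullback–Leibler divergence, used in Proposition 1, is familiar from score distillation (Poole et al., 2023).

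**MAP estimates without a density.** Existence and variational characterizations are known for Gaussian priors (Dashti et al., 2013; Klebanov and Wacker, 2023) and Besov priors (Agapiou et al., 2018). Discretized estimates are known to misbehave under refinement (Lassas and Siltanen, 2004). For diffusion processes, discretized MAP estimates can miss a trace term of the Onsager–Machlup functional (Dutra et al., 2014). Related divergences occur for non-trace-class perturbations of Gaussian measures (Mayer-Wolf and Zeitouni, 1993; Gasteratos and Selk, 2025). The difference between parts (i) and (ii) of Theorem 4 belongs to this family. The difference between parts (ii) and (iii), where the prior and the discretization are the same, appears to be new.

**Tauberian perspective.** Exponential tilting followed by a local limit theorem is a classical way to estimate small balls for Gaussian measures and independent sums (Sytaya, 1974; Lifshits, 1997). Theorem 2 uses the same tilting. It replaces the local limit theorem by compactness of log-concave densities, which removes the need for independence.

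## 4 Convergence Results

### 4.1 Assumptions on the problem

**H1.** *The function $f:H\to\mathbb R$ is convex, bounded below and $L_f$-smooth.*

**H2.** *The prior $\mu$ is log-concave, meaning that every $P_dX$ has a log-concave law.*

**H3.** *The set $S$ is nonempty, and every bounded maximizing sequence has a subsequence converging in norm to a point of $S$.*

**Discussion on the assumptions.** H1 and H2 hold throughout. H3 says that the MAP problem is well posed, and is assumed only in Theorem 3. It holds for centered nondegenerate Gaussian priors (Klebanov and Wacker, 2023, Theorems 2.4 and 2.8). If $f$ is strongly convex, it holds with $S$ a singleton as soon as a MAP estimate exists (Appendix B.2).

### 4.2 On the limit of the smoothed regularizer

In finite dimension, $-\log p_\sigma\to-\log p$, where $p_\sigma$ is the smoothed density. The following theorem is the counterpart of this fact without a density.

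**Theorem 2 (Smoothing and small balls agree).** *Let $a\in\operatorname{supp}\mu$, $z\in H$ and $c\in\mathbb R$. Then*
$$\lim_{\sigma\to0}\big(V_\sigma(z)-V_\sigma(a)\big)=c\quad\Longleftrightarrow\quad\lim_{r\to0}\frac{\mu(B(z,r))}{\mu(B(a,r))}=e^{-c}.$$

**Sketch of proof.** A Gaussian kernel is a mixture of indicators of balls, which gives the implication from right to left. For the converse, the mass of a ball is log-concave in the squared radius. We tilt this function so that the radius of interest becomes its mean, and then invert the Laplace transform by compactness. See Appendix A.2.

### 4.3 Convergence of GAMMA

Write $F_\sigma=f+\tau V_\sigma$.

**Theorem 3 (GAMMA computes the MAP estimate).** *Assume H3 and take an admissible schedule.*

*(i) If $S=\{a\}$, then $\|x_k-a\|\to0$.*

*(ii) In general $S$ is closed and convex. Let $a=\operatorname{Proj}_S(u)$ and $\eta(\sigma)=F_\sigma(a)-\inf_{\|z-a\|\le1}F_\sigma(z)$. Then $\eta(\sigma)\to0$ as $\sigma\to0$. If $\lambda_k>0$, $\eta(\sigma_k)/\lambda_k\to0$ and $\sum_k\sigma_k^2\lambda_k=\infty$, then $\|x_k-a\|\to0$.*

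**Sketch of proof.** The mixture representation shows that a MAP estimate almost minimizes $F_\sigma$, and that bounded sets away from $S$ stay above it by a fixed amount. We compare the iterates directly with this point. This avoids the dimension-dependent bounds on the path of minimizers. See Appendix B.

### 4.4 Renoised-GAMMA has a different limit

Let $\mu_0$ be the law of $(Z_j/j)_{j\ge1}$, where the $Z_j$ are independent standard Gaussians. We call $\mu$ **$\delta$-close to $\mu_0$** if the following two conditions hold.

- The measure $\mu$ is absolutely continuous with respect to $\mu_0$, at total variation distance at most $\delta$.
- Each $P_dX$ has a positive smooth density $p^d$, with $\nabla^3\log p^d$ bounded and
$$(1-\delta)\operatorname{diag}(j^2)\preceq-\nabla^2\log p^d\preceq(1+\delta)\operatorname{diag}(j^2).$$

For $\delta<1$, such a prior satisfies the assumptions of Lagier et al. at every resolution.

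**Theorem 4 (Three different limits).** *Let $\delta\in(0,\frac12]$ and $\kappa,\tilde\kappa\in\mathbb R$. There are a prior $\mu$, $\delta$-close to $\mu_0$, and a strongly convex function $J:H\to[0,\infty]$ with the following property. For any $f$ satisfying H1 and any $\tau>0$, the map*
$$c\longmapsto a(c)=\operatorname*{argmin}_{x\in H}\ f(x)+\tau\big(J(x)-c\,x(1)\big)$$
*is injective. Moreover, for all $x_0,u$ and all admissible schedules:*

*(i) $\lim_d\lim_kx^d_k=\lim_d\lim_k\tilde x^d_k=a(0)$;*

*(ii) H3 holds with $S=\{a(\kappa)\}$, and $x_k\to a(\kappa)$;*

*(iii) $\tilde x_k\to a(\tilde\kappa)$;*

*(iv) $x_k^d\to a(\kappa)$ and $\tilde x^d_k\to a(\tilde\kappa)$ whenever $k,d\to\infty$ with $d\sigma_k\to\infty$.*

**Remark 5.** For the single measurement $f(x)=\frac12(x(1)-y)^2$, the construction gives $a(c)=\frac{y+\tau c}{1+\tau}e_1$. The three limits can therefore be arbitrarily far apart. For the schedules $\sigma_k^2=\sigma_0^2(k+1)^{-\gamma}$, $0<\gamma<1$, of Lagier et al., part (iv) covers the range $1\ll k\ll d^{2/\gamma}$. The two algorithms thus stay apart for more than $d^2$ iterations when $d$ is large, before they merge.

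**Theorem 6 (One converges and the other does not).** *Let $\delta\in(0,\frac12]$. Each statement below holds for some prior that is $\delta$-close to $\mu_0$, simultaneously for all $f,\tau,x_0,u$ and all admissible schedules.*

*(i) The MAP estimate exists and is unique, $(x_k)$ converges to it, and $(\tilde x_k)$ is unbounded.*

*(ii) The sequence $(\tilde x_k)$ converges and $(x_k)$ is unbounded.*

**Sketch of proof.** We let the first coefficient slightly change the shape of the law of the $j$-th one, with strength $b_j$. Under $\mu_0$, the posterior variance of the normalized coefficient $jX(j)$ is $s_j=\sigma^2j^2/(1+\sigma^2j^2)$. Renoising raises its total variance to $2s_j-s_j^2$. These two profiles differ mainly in the frequency band $j\asymp1/\sigma$.

At finite resolution, this band eventually leaves the spectrum. At infinite resolution, if $b_j\asymp1/j$, every octave carries the same total coupling. The band then exerts a constant force on the first coefficient, and the force depends on the profile. With $b_j\asymp(\log j)/j$, one force can diverge while the other converges. See Appendix C.

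The effect requires a density that is irregular in the norm of $H$, as the next result shows (Appendix C.5).

**Proposition 7 (A case of agreement).** *If $\mu\propto e^{-\Phi}\mu_0$ with $\Phi:H\to\mathbb R$ convex, Lipschitz and bounded below, then both algorithms converge to the unique MAP estimate for every admissible schedule.*

## 5 Conclusion

At a fixed resolution, renoising changes the trajectory of GAMMA and leaves its limit unchanged. At infinite resolution it can change the estimator, and only the plain algorithm is guaranteed to find a well-posed MAP estimate. Our examples are constructed priors with exact denoisers. They do not show that this mechanism causes the differences observed with trained networks, nor which estimator gives better images. Identifying the renoised limit for a general log-concave prior remains open.

## A Results on the smoothed regularizers

We use three standard facts.

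**(F1)** Under H2, $\mathbb E\|X\|^2<\infty$. Also $\mu(C)\ge\mu(A)^s\mu(B)^{1-s}$ for $s\in(0,1)$ and Borel sets with $C\supset sA+(1-s)B$ (Borell, 1974). The posterior $\nu$ is log-concave too.

**(F2)** There is a universal $h_0\in(0,\frac12]$ such that $\int e^{2h_0|v|}q(v)\,dv$ is bounded uniformly over log-concave densities $q$ on $\mathbb R$ with mean $0$ and variance $1$ (Borell, 1974).

**(F3)** Suppose that log-concave densities on $\mathbb R$ converge weakly to a law that is not a point mass. Then this law has a log-concave density, and the densities converge to it at every interior point of its support. Cule and Samworth (2010, Proposition 2) give convergence almost everywhere, and concavity of the logarithms extends it to all interior points.

### A.1 Proof of Proposition 1

The function $V_\sigma^d$ is convex by Prékopa's theorem. Its Hessian is $\sigma^{-2}P_d$ minus $\sigma^{-4}$ times a posterior covariance, so it is $\sigma^{-2}$-smooth. Both properties pass to $R^d_\sigma$ by averaging.

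Clearly $V_\sigma^d$ is nonnegative and increases with $d$. The same holds for $R^d_\sigma(z)$, because it equals the Kullback–Leibler divergence of the law of $P_dz+\sigma\varepsilon$ from the law of $P_dX+\sigma\varepsilon$. By Jensen's inequality, both functions are at most $\mathbb E\|X-z\|^2/2\sigma^2$.

Let $U^d\uparrow U$ be either sequence. Then $U$ is convex and locally bounded, and $\|\cdot\|^2/2\sigma^2-U$ is convex. Hence $U$ is $\sigma^{-2}$-smooth (Bauschke and Combettes, 2017, Theorem 18.15). The function $U-U^d$ is nonnegative and $2\sigma^{-2}$-smooth, so
$$\|\nabla U(z)-\nabla U^d(z)\|^2\le4\sigma^{-2}\big(U(z)-U^d(z)\big)\longrightarrow0 .$$
The gradients are Lipschitz uniformly in $d$, so convergence of the iterates follows by induction on $k$. ∎

### A.2 From balls to Gaussian kernels and back

By Fubini's theorem,
$$e^{-V_\sigma(z)}=\mathbb E\,e^{-\|X-z\|^2/2\sigma^2}=\int_0^\infty\mu(B(z,r))\,\frac r{\sigma^2}e^{-r^2/2\sigma^2}dr.\tag{1}$$
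Let $a\in\operatorname{supp}\mu$ and $\rho>0$. The radii $r>\rho$ contribute at most $e^{-\rho^2/2\sigma^2}$ to (1), for every $z$. This is $o(e^{-V_\sigma(a)})$, because $e^{-V_\sigma(a)}\ge\mu(B(a,\rho/2))e^{-\rho^2/8\sigma^2}$.

Since $f$ is Lipschitz on bounded sets, we also have, uniformly for $z$ in a bounded set,
$$\nu(B(z,r))=\mathrm{const}\cdot e^{-f(z)/\tau+O(r)}\mu(B(z,r))\qquad(r\to0).\tag{2}$$

**Lemma 8.** *If $a\in S$ and $\Omega\subset H$ is bounded, then*
$$\limsup_{\sigma\to0}\ \sup_{z\in\Omega}\ e^{(F_\sigma(a)-F_\sigma(z))/\tau}\ \le\ q(\Omega):=\limsup_{r\to0}\ \sup_{z\in\Omega}\frac{\nu(B(z,r))}{M(r)} .$$

*Proof.* Let $q'>q(\Omega)$. By (2) and $a\in S$, there is $\rho>0$ such that
$$e^{-f(z)/\tau}\mu(B(z,r))\le q'e^{-f(a)/\tau}\mu(B(a,r))\qquad(z\in\Omega,\ r\le\rho).$$
Insert this in (1). The radii above $\rho$ are negligible, since $a\in\operatorname{supp}\mu$ and $f$ is bounded below. ∎

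For the converse direction, fix $a\in\operatorname{supp}\mu$ and put $A_z(s)=\mu(\frac12\|X-z\|^2<s)$. This function of $s\in\mathbb R$ is log-concave by (F1), and
$$\int A_z(s)e^{-s/t}ds=t\,e^{-V_{\sqrt t}(z)}.\tag{3}$$
Let $T_t$ have density proportional to $A_a(s)e^{-s/t}$, and let $\varsigma(t)$ be its standard deviation. Computing the density of a sum gives
$$T_t\overset{\rm law}=\tfrac12\|X'-a\|^2+t\mathcal E,\tag{4}$$
where $X'$ has law proportional to $e^{-\|x-a\|^2/2t}\mu(dx)$ and $\mathcal E$ is an independent standard exponential variable. Hence $\varsigma(t)\ge t$ and $\mathbb ET_t\ge t$.

The mean $\mathbb ET_t$ is continuous in $t$. It tends to $0$ with $t$, because for every $s>0$,
$$\mathbb E\tfrac12\|X'-a\|^2\le s+\frac{e^{-s/2t}}{A_a(s/2)}\,\mathbb E\tfrac12\|X-a\|^2 .$$
Given $r_n\to0$, we can therefore choose $t_n$ with $\mathbb ET_{t_n}=r_n^2/2$, and then $t_n\to0$.

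**Lemma 9.** *Let $z_n\in H$ and $c_n\in\mathbb R$. For $|h|\le\frac12$, define $t_n'$ by $1/t_n'=1/t_n-h/\varsigma(t_n)$. Suppose that, for each such $h$,*
$$V_{\sqrt{t_n'}}(z_n)-V_{\sqrt{t_n'}}(a)-c_n\to0 .$$
*Then $\log\dfrac{\mu(B(a,r_n))}{\mu(B(z_n,r_n))}-c_n\to0$.*

*Proof.* With $s=r_n^2/2+\varsigma(t_n)v$, define the log-concave functions
$$q_n(v)=C_nA_a(s)e^{-s/t_n},\qquad\tilde q_n(v)=C_ne^{c_n}A_{z_n}(s)e^{-s/t_n},$$
where $C_n$ makes $q_n$ a probability density. Then $q_n$ has mean $0$ and variance $1$. By (3), the hypothesis says that
$$\frac{\int e^{hv}\tilde q_n(v)\,dv}{\int e^{hv}q_n(v)\,dv}\to1\qquad(|h|\le\tfrac12).\tag{5}$$
By (F2), every subsequence has a further subsequence along which $q_n$ converges weakly to a law of mean $0$ and variance $1$, and the moment generating functions converge on $[-h_0,h_0]$.

By (5), $\int\tilde q_n\to1$, and the moment generating functions of $\tilde q_n/\int\tilde q_n$ have the same limit. These densities thus converge weakly to the same law. Its mean $0$ is interior to its support, so (F3) shows that $q_n(0)$ and $\tilde q_n(0)$ have the same positive limit. Hence $\tilde q_n(0)/q_n(0)\to1$ along the whole sequence, which is the claim. ∎

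*Proof of Theorem 2.* The implication from right to left follows from (1), since radii above any fixed $\rho$ are negligible. For the converse, take any $r_n\to0$ and apply Lemma 9 with $z_n=z$ and $c_n=c$. Its hypothesis holds because $\varsigma(t_n)\ge t_n$ gives $0<t_n'\le2t_n\to0$. ∎

## B Convergence of GAMMA

### B.1 Two lemmas on gradient steps

In every version of the algorithms, step $k$ is a gradient step on a convex function $\Psi_k$ that is $L_k$-smooth, with $L_k=L_f+\lambda_k+\tau/\sigma_k^2$. Thus
$$\alpha_kL_k=1+\alpha_k(L_f+\lambda_k-1)=1+O(\alpha_k).\tag{6}$$

**Lemma 10.** *Let $\Psi$ be convex and $L$-smooth, and let $x^+=x-\alpha\nabla\Psi(x)$. For every $a$,*
$$\|x^+-a\|^2\le\|x-a\|^2-2\alpha\big(\Psi(x^+)-\Psi(a)\big)+(\alpha L-1)\|x^+-x\|^2.\tag{7}$$
*If $\alpha L\le\frac54$ and $\Psi(a)-\inf\Psi\le\eta$, then*
$$\|x^+-a\|^2\le\|x-a\|^2-\alpha\big(\Psi(x)-\Psi(a)\big)+7\alpha\eta.\tag{8}$$

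*Proof.* Put $g=\nabla\Psi(x)$. Smoothness and convexity give $\Psi(x^+)\le\Psi(a)+\langle g,x^+-a\rangle+\frac L2\|x^+-x\|^2$. Substituting $\alpha g=x-x^+$ gives (7).

Now put $g_a=\nabla\Psi(a)$ and $\Delta=\Psi(x)-\Psi(a)$. The usual inequalities for smooth convex functions read
$$\langle g,x-a\rangle\ge\Delta+\frac{\|g-g_a\|^2}{2L},\qquad\|g\|^2\le2L(\Delta+\eta),\qquad\|g_a\|^2\le2L\eta .$$
Since $\|g-g_a\|^2\ge\frac34\|g\|^2-3\|g_a\|^2$, expanding the square gives
$$\|x^+-a\|^2-\|x-a\|^2\le-2\alpha\Delta+\frac\alpha{2L}\|g\|^2+\frac{3\alpha}L\|g_a\|^2\le-\alpha\Delta+7\alpha\eta.\qquad∎$$

**Lemma 11.** *Let $(\pi_k)$ be positive and bounded, with $\sum\alpha_k\pi_k=\infty$. Put $D_k=(\Psi_k-\Psi_k(a))/\pi_k$. Suppose that*
$$\liminf_k\inf_{\|z-a\|\le1}D_k(z)\ge0,\qquad\liminf_k\inf_{\|z-a\|=\rho}D_k(z)>0\quad\text{for all }\rho\in(0,1].$$
*Then the iterates converge in norm to $a$.*

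*Proof.* Fix $\rho\in(0,1]$. By convexity there is $c>0$ such that, for large $k$, $D_k\ge c$ outside $B(a,\rho)$. With the first hypothesis, this gives $\eta_k:=\Psi_k(a)-\inf\Psi_k=o(\pi_k)$.

Let $r_k$ be the distance from the $k$-th iterate to $a$. For large $k$, (6) and (8) give $r_{k+1}^2\le r_k^2-\frac c2\alpha_k\pi_k$ when $r_k\ge\rho$. In all cases they give $r_{k+1}^2\le r_k^2+8\alpha_k\eta_k\le r_k^2+\rho^2$. So $r_k<\rho$ infinitely often, and $r_k^2\le2\rho^2$ for all large $k$. Since $\rho$ is arbitrary, $r_k\to0$. ∎

### B.2 Proof of Theorem 3

We always have $q(\Omega)\le1$. Under H3, $q(\Omega)<1$ if $\Omega$ is bounded and at positive distance from $S$, since otherwise $\Omega$ would contain a maximizing sequence.

(i) The term $\frac{\lambda_k}2\|\cdot-u\|^2$ tends to $0$ uniformly on bounded sets. Lemma 8, applied to the closed unit ball and to spheres around $a$, gives the hypotheses of Lemma 11 with $\pi_k=1$.

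(ii) The set $S$ is convex by (F1). Every sequence in $S$ is maximizing for sufficiently small radii, so $S$ is closed by H3. Lemma 8 gives $\eta(\sigma)\to0$. Take $\pi_k=\lambda_k$, so that
$$D_k(z)=\frac{F_{\sigma_k}(z)-F_{\sigma_k}(a)}{\lambda_k}+\frac12\|z-a\|^2+\langle a-u,z-a\rangle .$$
Fix $\epsilon>0$ and consider $\|z-a\|\le1$. Where $\operatorname{dist}(z,S)\ge\epsilon$, Lemma 8 shows that $D_k\to\infty$ uniformly. Elsewhere, the projection inequality gives $\langle a-u,z-a\rangle\ge-\epsilon\|a-u\|$, and therefore
$$D_k(z)\ge\tfrac12\|z-a\|^2-\epsilon\|a-u\|-\eta(\sigma_k)/\lambda_k .$$
Since $\epsilon$ is arbitrary, Lemma 11 applies. ∎

**Strongly convex data-fidelities.** Let $f$ be strongly convex, $a\in S$, and let $(z_n)$ be bounded and maximizing with radii $r_n$. By (2) and (F1), for some $c>0$,
$$\log\nu\big(B(\tfrac{a+z_n}2,r_n)\big)\ge\log M(r_n)+c\|z_n-a\|^2-o(1).$$
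The left side is at most $\log M(r_n)$, so $z_n\to a$. Hence H3 holds and $S=\{a\}$.

## C The limit of Renoised-GAMMA

### C.1 A family of priors

Let $Z$ be a standard Gaussian variable with density $\varphi$. Let $w$ be a finite linear combination of cosines, and let $(b_j)_{j\ge2}$ be a real sequence, such that
$$w(0)=0,\qquad\mathbb Ew(Z)=0,\qquad|w|,|w'|,|w''|\le\delta/4,\qquad\sum_jb_j^2\le1.\tag{9}$$
We choose them in Appendix C.3.

Draw $\xi_1\sim\mathcal N(0,1)$. Given $\xi_1$, draw $\xi_2,\xi_3,\dots$ independently, with densities $\big(1+\sin(b_j\xi_1)w(\cdot)\big)\varphi(\cdot)$. Let $\mu$ be the law of $X=(\xi_j/j)_j$. Since $\mathbb E[\xi_j^2\mid\xi_1]\le2$ for $j\ge2$, we have $X\in H$ almost surely.

Let $E$ be the Hilbert space with norm $\|x\|_E^2=\sum_jj^2x(j)^2$. For $\xi\in\ell^2$ and $x\in E$, define
$$\ell(\xi)=\sum_{j\ge2}\log\big(1+\sin(b_j\xi_1)w(\xi_j)\big),\qquad J(x)=\tfrac12\|x\|_E^2-\ell\big((jx(j))_j\big).$$
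The $j$-th term of the series is at most $|\xi_1b_j\xi_j|$ in absolute value, so it converges absolutely. Set $J=\infty$ outside $E$, and $J_c(x)=J(x)-c\,x(1)$.

**Lemma 12.** *The prior $\mu$ is $\delta$-close to $\mu_0$ and has full support. The function $\ell$ is Lipschitz on bounded sets, $|\ell(\xi)|\le\frac14\|\xi\|^2$, and $J$ is $\frac12$-strongly convex on $E$.*

*Proof.* Since $w(0)=0$, the density $p^d$ is proportional to $e^{-J}$ on $H_d$. It is smooth and $\nabla^3\log p^d$ is bounded.

By (9), the second partial derivatives of $(\beta,y)\mapsto\log(1+w(y)\sin\beta)$ are bounded by $\delta/2$. On $H_d$ we therefore have
$$|\nabla^2\ell[h,h]|\le\frac\delta2\sum_{j\ge2}\big(|b_jh_1|+|h_j|\big)^2\le\delta\|h\|^2.$$
This is the required Hessian bound. Since $\ell(0)=0$ and $\nabla\ell(0)=0$, it also gives the claims on $\ell$ and $J$, first on $H_d$ and then by letting $d\to\infty$.

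Under $\mu_0$, the likelihood ratios of the first $d$ coordinates form a martingale. Its second moments are
$$\mathbb E\prod_{j=2}^d\big(1+\sin^2(b_jZ_1)\,\mathbb Ew(Z)^2\big)\le\mathbb Ee^{\delta^2Z_1^2/16}\le1+\delta^2 .$$
So $\mu\ll\mu_0$, and the total variation distance is at most $\delta$.

Finally, fix $r>0$. For large $d$, Markov's inequality gives $\|X-P_dX\|<r$ with probability at least $\frac12$, conditionally on any value of $P_dX$. As $p^d>0$, every ball has positive mass. ∎

For $2\le d\le\infty$, let $a^d(c)$ be the unique minimizer of $f+\tau J_c$ on $H_d\cap E$, and write $a(c)=a^\infty(c)$. Strong convexity and comparison with $P_da(c)$ show that $a^d(c)\to a(c)$ in $E$.

The function $J$ can be differentiated term by term along $e_1$. Hence $\tau c=\partial_1(f+\tau J)(a(c))$, and $c\mapsto a(c)$ is injective. In Remark 5, the objective is even in each $x(j)$ with $j\ge2$. Its minimizer thus lies in $\mathbb Re_1$, where $J(x)=x(1)^2/2$. This gives the stated formula.

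### C.2 Expansion of the two regularizers

Write $t=\sigma^2\le1$. We use an index $\theta\in\{0,1\}$ for renoising: $U_t=V^d_\sigma$ if $\theta=0$, and $U_t=R^d_\sigma$ if $\theta=1$. Define
$$s_j=\frac{tj^2}{1+tj^2},\qquad v_j=s_j+\theta s_j(1-s_j),\qquad\omega(v)=\mathbb Ew(\sqrt vZ),\qquad\kappa^{\theta,d}_t=\sum_{j=2}^db_j\,\omega(v_j).$$
We have $\omega(0)=\omega(1)=0$ and $\omega'(v)=\frac12\mathbb Ew''(\sqrt vZ)$. Hence $|\omega(v)|\le\min(v,1-v)$, and the last sum converges absolutely when $d=\infty$.

For $z\in H$, put $(K_tz)(j)=(1-s_j)z(j)$, $m_j=j\,(K_tz)(j)$, and
$$Q_t(z)=\frac12\sum_j\frac{j^2z(j)^2}{1+tj^2}=\frac12\|K_tz\|_E^2+\frac{\|z-K_tz\|^2}{2t}.\tag{10}$$
In particular $\|m\|^2\le2Q_t(z)$.

**Lemma 13.** *There is a function $\epsilon(t)\to0$, independent of $\theta$ and of $2\le d\le\infty$, such that for all $z\in H_d$,*
$$\big|U_t(z)-U_t(0)-Q_t(z)+\ell(m)+\kappa_t^{\theta,d}m_1\big|\le\epsilon(t)\big(1+Q_t(z)\big).$$

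*Proof.* By Proposition 1 it suffices to treat $d<\infty$. Below, $C$ and the constants in $O(\cdot)$ are absolute.

Under $\mu_0$, given $P_dX+\sigma\varepsilon=z$, the variables $jX(j)$, $j\le d$, are independent with laws $\mathcal N(m_j,s_j)$. Therefore
$$V_\sigma^d(z)=\mathrm{const}+Q_t(z)-\log\mathbb E\exp\ell\big((m_j+\sqrt{s_j}Z_j)_{j\le d}\big).$$
Replace $z$ by $z+\theta\sigma\varepsilon$. This changes the mean of $Q_t$ by a constant, and changes $m_j$ into $m_j'=m_j+\theta\sqrt{s_j(1-s_j)}\,\varepsilon_j$. Integrating $Z_2,\dots,Z_d$ gives
$$U_t(z)=\mathrm{const}+Q_t(z)-\mathbb E_\varepsilon\log\mathbb E_{Z_1}e^{g(m_1'+\sqrt{s_1}Z_1)},\tag{11}$$
where
$$g(y)=\sum_{j=2}^d\log\big(1+\sin(b_jy)W_j\big),\qquad W_j=\mathbb E_Z\,w(m_j'+\sqrt{s_j}Z).$$

*Step 1: freezing the first coordinate.* By Cauchy–Schwarz, $g$ is Lipschitz with constant $\Lambda=2(\sum_jW_j^2)^{1/2}$. We have $|W_j|\le|\omega(s_j)|+|m_j'|$ and $\sum_j(1-s_j)\le Ct^{-1/2}$. Hence
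$$t\,\mathbb E\Lambda^2\le Ct\big(\|m\|^2+t^{-1/2}\big)\le C\sqrt t\,\big(1+Q_t(z)\big).$$
Since $s_1\le t$ and $\log\mathbb Ee^{c|Z|}\le c+c^2/2$ for $c\ge0$, and using Jensen's inequality for the lower bound,
$$\Big|\log\mathbb E_{Z_1}e^{g(m_1'+\sqrt{s_1}Z_1)}-g(m_1)\Big|\le\Lambda\sqrt t\,(1+|\varepsilon_1|)+\tfrac12\Lambda^2t .$$
The expectation of the right side is at most $Ct^{1/4}(1+Q_t(z))$.

*Step 2: linearizing in $W_j$.* For $|W|\le\frac12$ and all real $\beta$, we have $\partial_W\log(1+W\sin\beta)=\beta+O(\beta^2)$. Thus
$$g(m_1)-\ell(m)=m_1\sum_{j=2}^db_j\big(W_j-w(m_j)\big)+O\Big(m_1^2\sum_{j=2}^db_j^2\,|W_j-w(m_j)|\Big).$$
The variable $m_j'+\sqrt{s_j}Z$ has law $\mathcal N(m_j,v_j)$. Hence $\mathbb E|W_j-w(m_j)|\le\sqrt{v_j}$, and
$$\mathbb EW_j-w(m_j)=\mathbb Ew(m_j+\sqrt{v_j}Z)-w(m_j)=\omega(v_j)+O\big(|m_j|\sqrt{v_j}\big).$$
Indeed, the middle expression equals $\omega(v_j)$ at $m_j=0$, and its derivative in $m_j$ is bounded by $\sqrt{v_j}$. Using Cauchy–Schwarz and $v_j\le2s_j$, we obtain
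$$\big|\mathbb Eg(m_1)-\ell(m)-\kappa_t^{\theta,d}m_1\big|\le C\|m\|^2\Big(\sum_{j\ge2}b_j^2s_j\Big)^{1/2}.$$
The last sum tends to $0$ with $t$ by dominated convergence. Insert both steps in (11) and subtract the case $z=0$. ∎

### C.3 The two limiting coefficients

Let $\psi_0(r)=\omega\big(1-(1+r^2)^{-1}\big)$ and $\psi_1(r)=\omega\big(1-(1+r^2)^{-2}\big)$, so that $\omega(v_j)=\psi_\theta(j\sigma)$. Put $I_\theta(w)=\int_0^\infty\psi_\theta(r)\,dr/r$. A change of variables gives
$$I_0(w)=\int_0^1\frac{\omega(v)}{v(1-v)}\cdot\frac12\,dv,\qquad I_1(w)=\int_0^1\frac{\omega(v)}{v(1-v)}\cdot\frac{1+\sqrt{1-v}}4\,dv.\tag{12}$$

**Lemma 14.** *(i) The linear map $w\mapsto(I_0(w),I_1(w))$, on cosine sums with $w(0)=\mathbb Ew(Z)=0$, is onto $\mathbb R^2$.*

*(ii) Let $b_j=(A+B\log j)/j$ for $j\ge j_0$, and $b_j=0$ for $j<j_0$. Then, as $t\to0$,*
$$\kappa_t^{\theta,\infty}=\Big(A+B\log\frac1\sigma\Big)I_\theta(w)+B\int_0^\infty\psi_\theta(r)\frac{\log r}r\,dr+o(1).$$
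*If $B=0$, then $|\kappa_t^{\theta,d}-\kappa_t^{\theta,\infty}|\le|A|(d\sigma)^{-2}$.*

*Proof.* (i) If $w(y)=\sum_{i=0}^nc_i\cos(\sqrt{2i}\,y)$, then $\omega(v)=\sum_ic_ie^{-iv}$. For any polynomial $\Pi$, we can therefore take
$$\omega(v)=(1-e^{-v})(e^{-v}-e^{-1})\,\Pi(e^{-v}),$$
and both constraints on $w$ hold. By Weierstrass' theorem, the corresponding functions $\omega(v)/(v(1-v))$ are dense in $C[0,1]$. The weights $\frac12$ and $\frac14(1+\sqrt{1-v})$ in (12) are linearly independent. Hence $I_0$ and $I_1$ are linearly independent.

(ii) The terms with $j<j_0$ would contribute $O(\sigma^2)$, so
$$\kappa_t^{\theta,\infty}=\sigma\sum_{j\ge1}\Big(A+B\log\frac1\sigma+B\log(j\sigma)\Big)\frac{\psi_\theta(j\sigma)}{j\sigma}+O(\sigma^2).$$
Both $\psi_\theta(r)$ and $r\psi_\theta'(r)$ are $O(\min(r^2,r^{-2}))$. So $\psi_\theta(r)/r$ and $\psi_\theta(r)(\log r)/r$ are integrable and of bounded variation on $(0,\infty)$. Their Riemann sums of mesh $\sigma$ differ from their integrals by $O(\sigma)$, which gives the formula. The last claim follows from $|\omega(v_j)|\le1-s_j\le(j\sigma)^{-2}$. ∎

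### C.4 Quadratic growth and identification of the MAP estimate

Fix $c\in\mathbb R$ and write $a=a^d(c)$. For $z\in H_d$, define
$$N_t(z)=\|K_tz-a\|_E^2+\frac{\|z-K_tz\|^2}t .$$
The triangle inequality and (10) give
$$\|z-a\|^2\le2N_t(z),\qquad Q_t(z)\le N_t(z)+\|a\|_E^2.\tag{13}$$
The set $\{a^d(c):2\le d\le\infty\}$ is compact in $E$, and $N_t(a)\le2\sum_js_jj^2a(j)^2$. Hence $N_t(a)\to0$ as $t\to0$, uniformly in $d$.

**Lemma 15.** *There are a constant $C$ and a function $\epsilon_1(t)\to0$, independent of $d$ and $\theta$, with the following property. If $e:=\epsilon_1(t)+C|\kappa_t^{\theta,d}-c|\le\tau/8$, then*
$$(f+\tau U_t)(z)-(f+\tau U_t)(a)\ge\frac\tau8N_t(z)-e\qquad(z\in H_d).$$

*Proof.* Put
$$\Gamma(z)=f(z)+\tau J_c(K_tz)+\frac\tau{2t}\|z-K_tz\|^2,\qquad e_0=\epsilon(t)+|\kappa_t^{\theta,d}-c| .$$
Lemma 13, (10), (13) and $|m_1|\le1+Q_t(z)$ give
$$\big|(f+\tau U_t)(z)-\tau U_t(0)-\Gamma(z)\big|\le\tau e_0\big(1+\|a\|_E^2+N_t(z)\big).\tag{14}$$
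Optimality of $a$ and strong convexity of $J_c$ give
$$\tau J_c(K_tz)\ge\tau J_c(a)-\langle\nabla f(a),K_tz-a\rangle+\frac\tau4\|K_tz-a\|_E^2 .$$
Add the inequality $f(z)\ge f(a)+\langle\nabla f(a),z-a\rangle$, and apply Young's inequality to $\langle\nabla f(a),z-K_tz\rangle$. This yields
$$\Gamma(z)\ge f(a)+\tau J_c(a)+\frac\tau4N_t(z)-\frac t\tau\|\nabla f(a)\|^2 .$$
Moreover $\Gamma(a)\to f(a)+\tau J_c(a)$ uniformly in $d$, because $N_t(a)\to0$ and $J_c$ is Lipschitz on bounded subsets of $E$.

Now apply (14) at $z$ and at $a$. Choose $C$ and $\epsilon_1$ so that $e$ dominates both $\tau e_0$ and the sum of the errors that do not depend on $z$. The remaining error $\tau e_0N_t(z)$ is then at most $\frac\tau8N_t(z)$. ∎

**Lemma 16.** *If $\kappa_t^{0,\infty}\to c\in\mathbb R$, then H3 holds with $S=\{a(c)\}$.*

*Proof.* Take $d=\infty$, $\theta=0$ and $a=a(c)$. Let $r_n\to0$. We apply Lemma 9 with center $0\in\operatorname{supp}\mu$, and take $t_n$ as there.

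*Step 1: $t_n'/t_n\to1$.* Condition the vector $X'$ of (4) on its first coordinate. The other coordinates are then independent. The $j$-th has a density at least $\frac13$ times that of $\mathcal N(0,t(1-s_j))$, so its square has conditional variance at least $\frac23t^2(1-s_j)^2$. Hence
$$\varsigma(t)^2/t^2\ge\tfrac16\sum_{j\ge2}(1-s_j)^2\longrightarrow\infty ,$$
which gives $t_n'/t_n\to1$.

*Step 2: sequences with $N_{t_n}(z_n)\le1$.* By (13), both $z_n$ and $Q_{t_n}(z_n)$ are bounded. By Step 1, $(1+t_nj^2)/(1+t_n'j^2)\to1$ uniformly in $j$. Replacing $t_n$ by $t_n'$ therefore changes $Q_t(z_n)$ by $o(1)$, and changes $m$ by $o(1)$ in $\ell^2$.

Lemma 13 then verifies the hypothesis of Lemma 9 with $c_n=U_{t_n}(z_n)-U_{t_n}(0)$. The same holds for the constant sequence $a$. Subtracting the two conclusions, and using (2) and Lemma 15, we get
$$\tau\log\frac{\nu(B(a,r_n))}{\nu(B(z_n,r_n))}=F_{\sqrt{t_n}}(z_n)-F_{\sqrt{t_n}}(a)+o(1)\ge\frac\tau8N_{t_n}(z_n)-o(1).\tag{15}$$

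*Step 3: maximizing sequences.* Let $\nu(B(z_n,r_n))/M(r_n)\to1$. Suppose that $N_{t_n}(z_n)>1$ along a subsequence. Since $N_{t_n}$ is continuous and $N_{t_n}(a)\to0$, the segment $[a,z_n]$ eventually contains a point $z_n'$ with $N_{t_n}(z_n')=1$. Log-concavity of $\nu$ gives $\nu(B(z_n',r_n))\ge(1-o(1))\,\nu(B(a,r_n))$. This contradicts (15).

So (15) applies to $z_n$, and the limit superior of its left side is at most $0$. It follows that $N_{t_n}(z_n)\to0$, hence $z_n\to a$, and that $\nu(B(a,r_n))/M(r_n)\to1$.

Every sequence $r_n\to0$ admits such points $z_n$, so $a\in S$. We have also shown that every maximizing sequence converges to $a$. This gives H3 and $S=\{a\}$. ∎

### C.5 Proofs of Theorems 4 and 6 and Proposition 7

*Proof of Theorem 4.* By Lemma 14(i), choose $w_*$ with $I_0(w_*)=\kappa$ and $I_1(w_*)=\tilde\kappa$. Take $w=w_*/A$, and $b_j=A/j$ for $j\ge j_0$ with $b_j=0$ otherwise. Choose first $A$ and then $j_0$ large enough for (9). By Lemma 14(ii),
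$$\kappa_t^{0,d}\to\kappa,\qquad\kappa_t^{1,d}\to\tilde\kappa\qquad\text{as }\sigma\to0\text{ and }d\sigma\to\infty,\tag{16}$$
where $d=\infty$ is allowed. For fixed finite $d$, we have instead $\kappa_t^{\theta,d}\to0$, because $\omega(0)=0$.

Fix $c$ and one of the two algorithms. Let $r_k$ be the distance from its $k$-th iterate at resolution $d$ to $a^d(c)$. Put
$$\eta_k=\epsilon_1(\sigma_k^2)+C\big|\kappa^{\theta,d}_{\sigma_k^2}-c\big|+\frac{\lambda_k}2\|a^d(c)-u\|^2 .$$
If $k$ is large and $\eta_k\le\tau/8$, then Lemma 15 and (13) give
$$\Psi_k(z)-\Psi_k(a^d(c))\ge\frac\tau{16}\|z-a^d(c)\|^2-\eta_k\qquad(z\in H_d).$$
By (8),
$$r_{k+1}^2\le\Big(1-\frac{\tau\alpha_k}{16}\Big)r_k^2+8\alpha_k\eta_k .$$
Consequently, if $k_0$ is large and $\eta_k\le\eta\le\tau/8$ for $k_0\le k<k_1$, then
$$r_{k_1}^2\le r_{k_0}^2\exp\Big(-\frac\tau{16}\sum_{k=k_0}^{k_1-1}\alpha_k\Big)+\frac{128\,\eta}\tau.\tag{17}$$

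For (i), fix $d<\infty$ and take $c=0$. Then $\eta_k\to0$ and $\sum\alpha_k=\infty$, so both algorithms converge to $a^d(0)$. This point tends to $a(0)$.

For (ii) and (iii), take $d=\infty$, with $c=\kappa$ and $c=\tilde\kappa$ respectively. Again $\eta_k\to0$, by (16). Lemma 16 identifies $S$.

For (iv), take the same values of $c$, and let $k_1\to\infty$ with $d\sigma_{k_1}\to\infty$. Fix $\eta\in(0,\tau/8]$. Since $d\sigma_k\ge d\sigma_{k_1}$ for $k\le k_1$, (16) gives a fixed $k_0$ such that, eventually, $\eta_k\le\eta$ for all $k_0\le k<k_1$. By Proposition 1, $r_{k_0}$ is bounded uniformly in $d$. So (17) gives $\limsup r_{k_1}^2\le128\eta/\tau$. Let $\eta\to0$ and use $a^d(c)\to a(c)$. ∎

*Proof of Theorem 6.* Take $b_j=(\log j)/j$ for $j\ge j_0$, and $b_j=0$ otherwise. For (i), let $w$ be a small positive multiple of a cosine sum with $(I_0,I_1)=(0,1)$. For (ii), use $(I_0,I_1)=(1,0)$. With $j_0$ large, (9) holds.

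By Lemma 14(ii), $\kappa_t^{\theta,\infty}$ has a finite limit for the index $\theta$ with $I_\theta=0$, and tends to $+\infty$ for the other index. The algorithm with a finite limit converges by (17). In case (i), Lemma 16 shows that its limit is the unique MAP estimate.

Now let $\kappa_t:=\kappa_t^{\theta,\infty}\to+\infty$. Suppose that the corresponding iterates $z_k$ satisfy $\|z_k\|\le\rho$, and put $a=(2\rho+2)e_1$. We have $m_1\le\rho$ at every $z$ with $\|z\|\le\rho$, and $m_1\ge\rho+1$ at $a$. Since $|\ell(m)|\le Q_t/2$, Lemma 13 gives, for small $t$ and $\|z\|\le\rho$,
$$U_t(z)-U_t(0)\ge-\kappa_t\rho-1,\qquad U_t(a)-U_t(0)\le-\kappa_t(\rho+1)+O(1).$$
Thus $\Psi_k(z_{k+1})-\Psi_k(a)\to+\infty$. By (6), (7) and boundedness of the iterates,
$$\|z_{k+1}-a\|^2\le\|z_k-a\|^2-\alpha_k$$
for all large $k$. This contradicts $\sum\alpha_k=\infty$. ∎

*Proof of Proposition 7.* Let $\Lambda$ be a Lipschitz constant of $\Phi$, and normalize $\Phi(0)=0$. As in (11), for $d<\infty$ and $z\in H_d$,
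$$U_t(z)=\mathrm{const}+Q_t(z)-\mathbb E_\varepsilon\log\mathbb E_\zeta\,e^{-\Phi(K_tz+\theta\sigma K_t\varepsilon+\zeta)},$$
where $\zeta(j)=\sqrt{s_j}Z_j/j$ for $j\le d$ and $\zeta(j)=Z_j/j$ for $j>d$.

The last term, including its sign, differs from $\Phi(K_tz)$ by at most
$$\Lambda\Big(\sum_js_jj^{-2}\Big)^{1/2}+\log\mathbb Ee^{\Lambda\|\zeta\|}.$$
This bound does not depend on $z$. By Fernique's theorem and dominated convergence, it vanishes as $d\to\infty$ and then $t\to0$.

Therefore (14) holds for $d=\infty$ and both values of $\theta$, with $J=\frac12\|\cdot\|_E^2+\Phi$, $c=0$ and $e_0\to0$. The rest of Lemma 15 and the derivation of (17) only use that $J$ is strongly convex and Lipschitz on bounded subsets of $E$. Both algorithms thus converge to the unique minimizer of $f+\tau J$.

It remains to identify this point. For a centered nondegenerate Gaussian measure on a Hilbert space, tilted by a potential that is bounded below and Lipschitz on bounded sets, the MAP estimates are exactly the minimizers of the potential plus half the squared Cameron–Martin norm (Klebanov and Wacker, 2023, Theorem 2.4). Here the potential is $f/\tau+\Phi$ and the norm is $\|\cdot\|_E$, so the common limit is the unique MAP estimate. ∎
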